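# Detecting and Counting Unknown Objects in a Large Urn

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An agent that explains its observations by unknown objects makes two commitments: that discrete objects lie behind the data, and that there is a definite number of them. If the agent can recognize an object on meeting it again, both commitments can be checked directly. It is much less clear what can be checked when many objects look alike.

The first example that Milch et al. [2007] give for the BLOG language is of this harder kind. An urn holds a Poisson number of blue and green balls, which are drawn with replacement and seen through noise. They compute the posterior on the number of balls after ten draws. We ask what happens if one keeps drawing. *How many draws does it take to show that the urn holds balls at all, rather than a continuous mixture of paints? And how many does it take to count them?*

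The draws reveal only the color proportions. But these are fractions whose common denominator is the number of balls, so both questions lead to Diophantine approximation. We answer them up to constant factors as the expected number of balls $\lambda$ tends to infinity. We assume a fixed number $r+1$ of colors, a known invertible noise table, and a Poisson prior or a prior with a similar local limit. *Detecting* the balls means distinguishing the urn from the matching Dirichlet–multinomial model, which has no unknown objects.

- For every vector of color probabilities, both sample sizes are given by explicit formulas in the successive minima of one lattice.
- For almost every vector, the balls are undetectable until they become countable. Both happen at order $\lambda^{2+1/r}$ draws.
- For rational probabilities and at least three colors, detection takes order $\lambda^2$ draws and counting takes order $\lambda^3$. For algebraic probabilities, the exponents depend only on $r$ and the dimension of their span over $\mathbb Q$.
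- Easier detection always means harder counting. With three colors, the product of the two sample sizes is always of order $\lambda^5$.
- In the original blue and green urn, the total variation distance between balls and paint stalls at a constant strictly between 0 and 1 throughout $\lambda^2\ll d\ll\lambda^3$ draws.

Section 2 presents three examples. Section 3 defines the models and the lattice. Sections 4 and 5 prove the counting and detection theorems. Section 6 evaluates the thresholds and shows that, in a range below the counting threshold, Markov chains that change one ball at a time freeze.

## 2 Examples

**Example 1.** Figure 1 shows the urn model of Milch et al. with its parameters left free. The color probabilities $\alpha_1,\dots,\alpha_{r+1}$ are positive. Each column of $A$ gives the distribution of readings for one color, and the columns are linearly independent. The original has two equally likely colors and error rate 0.2.

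```
type Color; type Ball; type Draw;
random Color TrueColor(Ball);
random Ball BallDrawn(Draw);
random Color ObsColor(Draw);
guaranteed Color C_1, ..., C_{r+1};
guaranteed Draw D_1, ..., D_d;

#Ball ~ Poisson[lambda]();
TrueColor(b) ~ TabularCPD[alpha]();
BallDrawn(i) ~ Uniform({Ball b});
ObsColor(i) if (BallDrawn(i) != null)
    then ~ TabularCPD[A](TrueColor(BallDrawn(i)));
```
**Figure 1** An urn with $r+1$ colors and $d$ draws.

**Example 2.** Replace the balls by paint. Draw the color proportions from a Dirichlet distribution with parameters $\lambda\alpha_1,\dots,\lambda\alpha_{r+1}$, then sample colors independently and read them through $A$. This is an ordinary finite Bayes net. Its proportions have asymptotically the same mean and spread as those of Example 1.

**Example 3.** In the citation model of Milch et al., let names, titles and citation strings range over finite sets, with every name and title possible. Let the number of researchers be Poisson. Let each have a number of publications that has finite variance and equals one with positive probability. Publications then play the role of balls, with (name, title) pairs as colors and citations as draws.

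## 3 Models and Geometry: Possible Worlds

All limits are as $\lambda\to\infty$, with $d=d(\lambda)$ draws. Put
$$k=r+1,\qquad L=\sqrt\lambda,\qquad \sigma=\lambda/\sqrt d .$$
Thus $\sigma$ is the sampling error of a proportion, measured in balls. We write $a\ll b$ for $a/b\to0$, and use $\lesssim$ and $\asymp$ for bounds up to constants. Constants may depend on the model and on a cutoff $K$, but not on $\lambda$ or $d$. The symbol $\delta(K)$ denotes a quantity that tends to 0 as $K\to\infty$.

### 3.1 Urn families

**Definition 1.** Fix $r\ge1$, a point $\alpha\in\mathbb R^r$, and an injective affine map $F$ from $\mathbb R^r$ to vectors with coordinate sum 1, such that $F(\alpha)$ is strictly positive. An *urn family* gives for each $\lambda$ a random vector $n=(N,X)\in\mathbb N\times\mathbb Z^r$. Given $n$, the draws are independent with distribution $F(p)$, where $p=X/N$; they are null if $N=0$. We require
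$$\sup_{(q,x)\in\mathbb Z^k}\Big|L^kP\big(n=(q,x)\big)-g\Big(\frac{q-\lambda}{L},\frac{x-q\alpha}{L}\Big)\Big|\to0 \tag{1}$$
for a centered nondegenerate Gaussian density $g$.

Put $\zeta=(N-\lambda)/L$ and $\xi=L(p-\alpha)$. By (1), $(\zeta,\xi)$ converges in law to $g$. Factor this density as
$$g(\zeta,\xi)=g_0(\xi)\,\varphi_\kappa(\zeta-\beta\cdot\xi),$$
where $\varphi_s$ is the centered Gaussian density with standard deviation $s$ in each coordinate.

**Definition 2.** A *continuum model* for the family chooses a real vector $p$ and then makes independent draws from $F(p)$. We require that $\xi=L(p-\alpha)$ converge to $g_0$ in total variation.

Example 1 is an urn family by Stirling's formula. Here $N$ is the number of balls, $X$ lists the counts of the first $r$ colors, $\alpha=(\alpha_1,\dots,\alpha_r)$, $\beta=0$ and $\kappa=1$. Impossible readings are discarded. Example 2 is a continuum model for it, by Stirling's formula and Scheffé's lemma.

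**Proposition 3.** Let the color counts be a sum of a Poisson number of i.i.d. nonnegative integer vectors, with expected total $\lambda$. Suppose these vectors have a fixed law with finite second moments that gives positive probability to each unit vector. Suppose $A$ has rank $r+1\ge2$ and has either independent columns or rational entries. Then the model is an urn family in which $N$ is the number of objects.

**Proof** The integer combinations of the columns of $A$ form a lattice of rank $r+1$, and the coordinate sum maps this lattice onto $\mathbb Z$. Choose a basis $f_0,\dots,f_r$ whose coordinate sums are $1,0,\dots,0$. For the count vector $c$, write $Ac=Nf_0+\sum X_if_i$, and set $F(u)=f_0+\sum u_if_i$.

Then $(N,X)$ is compound Poisson, and its jumps generate $\mathbb Z^k$. Define $\alpha$ by $E X=\lambda\alpha$. The local limit theorem holds for sums of i.i.d. vectors with finite second moments whose differences of values generate $\mathbb Z^k$ [Bhattacharya and Ranga Rao, 1976, §22]. This gives (1) for integer $\lambda$. Adding an independent tight increment extends it to real $\lambda$. ■

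This covers Example 3 whenever its noise table meets the stated condition.

For $z=(q,x)$ write $u(z)=x/q$, and define the window
$$W_K=\{(q,x)\in\mathbb Z^k:\ |q-\lambda|\le KL,\ |x-q\alpha|\le KL\}.$$
We use four elementary facts.

**(F1)** By (1), $P(n=z)\lesssim L^{-k}$ and $P(n\notin W_K)\le\delta(K)+o(1)$. The window has $O(L^k)$ points. On it, $|\xi|\le2K$ for large $\lambda$.

**(F2)** Applying an affine left inverse of $F$ to the observed frequencies gives an estimate $\hat p$ with $E(|\hat p-p|^2\mid p)\lesssim1/d$.

**(F3)** For $u,u'$ near $\alpha$, the Hellinger distance between $F(u)$ and $F(u')$ is $\asymp|u-u'|$. So the corresponding laws of $d$ draws are at total variation distance $O(\sqrt d\,|u-u'|)$. Their pointwise minimum has mass at most $\exp(-cd|u-u'|^2)$.

**(F4)** If $Z_\lambda$ converges in law to $g_0$, the $w_\lambda\in\mathbb R^k$ are unit vectors, and $\gamma_\lambda\to0$, then $P(|w_\lambda\cdot(1,Z_\lambda)|\le\gamma_\lambda)\to0$. To see this, pass to a subsequence on which $w_\lambda$ converges. The limiting variable has no atom at zero.

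### 3.2 Differences between worlds

For $v=(q,x)\in\mathbb Z^k$, put
$$Tv=(t,y)=(q/L,\ x-q\alpha).$$
Changing the world from $n$ to $n+v$ changes the proportions by
$$u(n+v)-u(n)=\frac{y-t\xi}{N+q}. \tag{2}$$
Short vectors of the lattice $\Lambda=T\mathbb Z^k$ are therefore changes that neither the prior nor the data notice much.

Let $\mu_1\le\dots\le\mu_k$ be the successive minima of $\Lambda$, attained by independent vectors $b_1,\dots,b_k$. Clearly $1/L\le\mu_1$ and $\mu_k\lesssim1$. The dual lattice is
$$\Lambda^*=\{(L(m\cdot\alpha-j),\,m):\ m\in\mathbb Z^r,\ j\in\mathbb Z\},$$
and we call its minima $\nu_1\le\dots\le\nu_k$. We use the following standard results [Cassels, 1959, Ch. VIII; Henk, 2002]. The last two apply to $\Lambda^*$ as well.

- **(G1)** $\mu_1\cdots\mu_k\asymp1/L$ (Minkowski).
- **(G2)** $\nu_i\asymp1/\mu_{k+1-i}$ (Mahler).
- **(G3)** The number of lattice vectors of length at most $R$ is $\asymp\prod_i(1+R/\mu_i)$.
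- **(G4)** A lattice vector outside the span of $b_1,\dots,b_{i-1}$ has length at least $\mu_i$.

**Definition 4.** Set
$$\varepsilon=\min(\mu_1,\ L^{-1/r}),\qquad \eta=\max_{2\le j\le k}(\mu_k\mu_{k-1}\cdots\mu_{k-j+1})^{1/(j-1)},$$
$$D_{\rm count}=\lambda^2/\varepsilon^2,\qquad D_{\rm detect}=\lambda^2/\eta^2 .$$

Taking $j=k$ and using (G1) gives
$$\lambda^2\lesssim D_{\rm detect}\lesssim\lambda^{2+1/r}\le D_{\rm count}\le\lambda^3. \tag{3}$$

Let $\mathcal M=\{m\in\mathbb Z^r: m\cdot\alpha\in\mathbb Z\}$ be the group of *relations*, and let $h$ be its rank. Then $h=k-\rho$, where $\rho$ is the dimension over $\mathbb Q$ of the span of $1,\alpha_1,\dots,\alpha_r$.

**Lemma 5.** For each fixed $R$ and all large $\lambda$, every dual vector of length at most $R$ lies in $\{0\}\times\mathcal M$. The largest $h$ minima of $\Lambda$ are $\asymp1$, and $\mu_{k-h}\to0$. Hence $\eta\to0$ if $h\le1$, and $\eta\asymp1$ if $h\ge2$.

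**Proof** Such a dual vector has $|m|\le R$ and $|m\cdot\alpha-j|\le R/L$. Only finitely many $m$ are possible, so eventually $m\cdot\alpha=j$. Conversely, $\{0\}\times\mathcal M\subset\Lambda^*$. Thus $\nu_1,\dots,\nu_h$ are bounded and $\nu_{h+1}\to\infty$. Now apply (G2). ■

## 4 Evidence and Queries: How Many Objects?

Let $S(d)$ be the largest probability with which an estimator based on $d$ draws can output $N$ exactly. Equivalently, $S(d)$ is the expected mass of the largest atom of the posterior on $N$.

There are two ways to miscount. The lattice may contain a short vector, which can be added to any typical world. Alternatively, the realized proportions may have a good rational approximation, as Dirichlet's theorem guarantees at a certain scale. These are the two terms in $\varepsilon$, and there is no third obstacle.

**Theorem 6.** In every urn family, $S(d)\to1$ if $d\gg D_{\rm count}$, and $S(d)\to0$ if $d\ll D_{\rm count}$.

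**Proof** *Enough draws.* Suppose $\sigma\ll\varepsilon$. Estimate $n$ by the point $z\in W_K$ that minimizes $|u(z)-\hat p|$. Outside an event of probability $\delta(K)+o(1)$, we have $n\in W_K$ and $|\hat p-p|\le K/\sqrt d$. If the estimate is then wrong, (2) shows that $v=z-n\neq0$ satisfies
$$n\in W_K,\qquad |t|\le2K,\qquad |y-t\xi|\le4K\sigma . \tag{4}$$
It suffices to show that, for fixed $K$, the probability that some nonzero $v$ satisfies (4) tends to zero.

Dividing $v$ by the gcd of its entries preserves (4), so we may take $v$ primitive. Also, (4) gives $|Tv|\le(1+2K)|t|+4K\sigma$. Since $|Tv|\ge\mu_1\gg\sigma$, we need only consider vectors with $|t|\asymp|Tv|\lesssim1$.

Let $H$ be the hyperplane spanned by $b_1,\dots,b_r$, with unit normal $(a,b)$. If $Tv\in H$, then
$$t(a+b\cdot\xi)=-b\cdot(y-t\xi).$$
So (4) forces $|a+b\cdot\xi|\lesssim\sigma/\mu_1$. This one event covers all vectors in $H$, and its probability tends to zero by (F4).

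For vectors outside $H$ we use a union bound. Fix $v=(q,x)$. Condition (4) implies $|X-Nx/q|\lesssim L\sigma/|t|$. There are $O(L)$ values of $N$, and for each there are $O((1+L\sigma/|t|)^r)$ values of $X$. By (F1),
$$P(v\text{ satisfies (4)})\lesssim(\sigma/|t|)^r+L^{-r}. \tag{5}$$

For $r=1$ we need a finer count. The integer $qX-xN$ has size $O(\lambda\sigma)$. Because $v$ is primitive, each of its values is taken on one arithmetic progression with difference $v$. Such a progression meets $W_K$ in $O(1/|t|)$ points. Therefore
$$P(v\text{ satisfies (4)})\lesssim(\sigma+\lambda^{-1})/|t|. \tag{6}$$

Vectors outside $H$ have length at least $\mu_k$. For $R\ge\mu_k$, (G1) and (G3) show that $O(LR^{r+1})$ lattice vectors have length at most $R$. Sum over dyadic $R$ between $\mu_k$ and $O(1)$. For $r\ge2$, (5) gives a total of $O(L\sigma^r+L^{1-r})$. For $r=1$, (6) gives $O(L\sigma+L^{-1})$. Both tend to zero, because $\sigma\ll L^{-1/r}$.

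*Too few draws.* Suppose $\sigma\gg\varepsilon$. Since $S$ is nondecreasing and $\varepsilon\to0$, we may increase $d$ and assume also that $\sigma\to0$.

For each $n\in W_K$ there is a nonzero $v$ with $t=o(1)$ and $|y-t\xi|=o(\sigma)$, uniformly in $n$. If $\varepsilon=\mu_1$, take $Tv=b_1$. Otherwise put $Q=L\sqrt{\varepsilon/\sigma}$. Dirichlet's theorem provides $1\le q\le Q$ and $x\in\mathbb Z^r$ with $|x-qp|\lesssim Q^{-1/r}=o(\sigma)$. This suffices, since $x-qp=y-t\xi$.

Fix $J$. By (1), the $J$ distinct points $n,n+v,\dots,n+(J-1)v$ have prior probabilities whose ratios tend to 1. By (2), their proportions differ by $o(d^{-1/2})$. By (F3), their likelihood ratios tend to 1 in probability given $n$. So the posterior mass of the true $n$ is at most $1/J+o_P(1)$. As $J$ and $K$ are arbitrary, this mass tends to zero in probability.

For any estimator $\hat n$ and any $\gamma>0$,
$$P(\hat n=n)\le\gamma+P(\text{the posterior mass of }n\text{ exceeds }\gamma).$$
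Hence every estimator of $n$ succeeds with vanishing probability. Finally, $|N\hat p-X|=O_P(\sigma)\to0$. A correct estimate of $N$ would thus yield $X$ by rounding, so $S(d)\to0$. ■

## 5 Evidence and Queries: Are There Objects?

Let $\Delta(d)$ be the total variation distance between the laws of $d$ draws under an urn family and under a continuum model for it. When $\Delta\to0$, the unknown objects can be removed from the model with vanishing effect on every event concerning the draws. When $\Delta\to1$, some test tells the two models apart.

Write $e(z)=\exp(2\pi iz)$, and let
$$\theta_s(z)=\sum_{l\in\mathbb Z}e^{-2\pi^2s^2l^2}e(lz)$$
be the density of a Gaussian of standard deviation $s$ reduced modulo 1.

**Theorem 7.** For every urn family and every continuum model for it:

1. If $d\gg D_{\rm detect}$, then $\Delta\to1$.
2. If $d\ll\lambda^2$, then $\Delta\to0$.
3. If $h=0$ and $d\ll D_{\rm detect}$, then $\Delta\to0$.
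4. If $h=1$, with $\mathcal M=\mathbb Zm$, and $\lambda^2\ll d\ll D_{\rm detect}$, then
$$\Delta\to\Delta_*=\int g_0(\xi)\int_0^1\big(\theta_{\kappa|m\cdot\xi|}(z)-1\big)_+\,dz\,d\xi\ \in(0,1).$$

If $h\ge2$, then $D_{\rm detect}\asymp\lambda^2$ by Lemma 5, so parts 1 and 2 already locate the threshold.

**Proof** *Part 1.* Here $\sigma\ll\eta\lesssim1$. Let $U_R$ be the union of the balls of radius $R/\sqrt d$ around the points $u(z)$, $z\in W_K$. Declare "urn" if $\hat p\in U_K$. Under the urn, this fails with probability at most $\delta(K)+o(1)$. Under the continuum model, it requires $p\in U_{2K}$, except with probability $\delta(K)$. Since $g_0$ is bounded, it suffices to show that $L^r\operatorname{vol}(U_{2K})\to0$.

Let $M$ be the number of $v$ with $|Tv|\le\sigma$. For such $v$ and $z\in W_K$, we have $z+v\in W_{K+1}$. By (2), $|u(z+v)-u(z)|\lesssim d^{-1/2}$. So each point of $U_{2K}$ lies in at least $M$ of the balls of radius $C/\sqrt d$ around $u(z')$, $z'\in W_{K+1}$. Hence
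$$L^r\operatorname{vol}(U_{2K})\lesssim L^{r+k}(\sigma/\lambda)^r/M=L\sigma^r/M .$$
Let $j$ attain the maximum that defines $\eta$. By (G3) and (G1),
$$M\gtrsim\frac{\sigma^{k-j}}{\mu_1\cdots\mu_{k-j}}\asymp L\sigma^{k-j}\eta^{j-1}.$$
Thus $L\sigma^r/M\lesssim(\sigma/\eta)^{j-1}\to0$.

*Smoothing.* The remaining parts need upper bounds on $\Delta$. Choose $\tau>0$ with $\tau\ll\sigma$ and $\tau\ll L$, and let $G$ be an independent standard Gaussian vector in $\mathbb R^r$. Put
$$p'=(X+\tau G)/N,\qquad \xi'=L(p'-\alpha).$$
Since $|p'-p|=o_P(d^{-1/2})$, (F3) shows that replacing $p$ by $p'$ changes the law of the draws by $o(1)$. So $\Delta$ is at most the total variation distance between the law of $\xi'$ and $g_0$, plus $o(1)$. Note that $\xi'=\xi+o_P(1)$.

Write $u=\alpha+\xi/L$. For $q\ge1$, the joint density of $(N,X,\xi')$ at $(q,x,\xi)$ is
$$L^{-r}q^r\,P(n=(q,x))\,\varphi_\tau(qu-x).$$
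Compare it with the function
$$L^{-1}g\big((q-\lambda)/L,\ \xi\big)\,\varphi_\tau(qu-x).$$
By (1), their ratio at the random point $(N,X,\xi')$ tends to 1 in probability. So the positive part of the first minus the second has total mass $o(1)$. Let $\tilde f(\xi)$ be the sum of the second function over all $(q,x)\in\mathbb Z^k$. It follows that, for any measurable sets $B=B_\lambda$,
$$\Delta\le P(\xi'\notin B)+\int_B(\tilde f-g_0)_+\,d\xi+o(1). \tag{7}$$

Apply Poisson summation, first in $x$ and then in $q$. The sum over $x$ equals $\sum_m e^{-2\pi^2\tau^2|m|^2}e(q\,m\cdot u)$. The sum over $q$ has Gaussian weights with mean $\lambda+L\beta\cdot\xi$ and standard deviation $\kappa L$. For $w=(a,m)\in\Lambda^*$, put $\ell_w=a+m\cdot\xi$. This equals $L(m\cdot u-j)$ when $a=L(m\cdot\alpha-j)$. We obtain
$$\frac{\tilde f(\xi)}{g_0(\xi)}=\sum_{w=(a,m)\in\Lambda^*}\exp\big(-2\pi^2(\tau^2|m|^2+\kappa^2\ell_w^2)\big)\;e\big((L+\beta\cdot\xi)\ell_w\big). \tag{8}$$

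*Part 2.* Since $\sigma\to\infty$, we can choose $\tau\to\infty$. For fixed $m$, the values $\ell_w$ are spaced $L$ apart, so the sum of $\exp(-2\pi^2\kappa^2\ell_w^2)$ is $O(1)$. The terms with $m\ne0$ therefore total $o(1)$. The terms with $m=0$ total $1+o(1)$. So (8) tends uniformly to 1, and (7) gives $\Delta\to0$.

*Reduction to one line.* In parts 3 and 4 we have $\eta\to0$ and $\eta\ll\sigma$. Choose $\tau\to0$ with $\eta\ll\tau\ll\sigma$. Let $w_1=(a_1,m_1)$ be a shortest nonzero dual vector. We show that the terms of (8) off the line $\mathbb Zw_1$ have integral $o(1)$ over $|\xi|\le K$.

On this ball $|a|\le|\ell_w|+K|m|$, so
$$\tau^2|m|^2+\kappa^2\ell_w^2\ge c\tau^2|w|^2+\tfrac12\kappa^2\ell_w^2 .$$
Moreover,
$$\int_{|\xi|\le K}e^{-\pi^2\kappa^2\ell_w^2}\,d\xi\lesssim1/|w| .$$
If $|a|\le2K|m|$, this follows by integrating in the direction of $m$. Otherwise $|\ell_w|\gtrsim|w|$ throughout the ball.

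Vectors off the line have length at least $\nu_2$. For $R\ge\nu_2$, (G2) and (G3) bound the number of dual vectors of length at most $R$ by a constant times
$$\max_{2\le j\le k}R^j\mu_k\cdots\mu_{k-j+1}\le\max_{2\le j\le k}R^j\eta^{j-1}.$$
Summing over dyadic $R$, the total integral is at most a constant times
$$\sum_R e^{-c\tau^2R^2}\sum_{j=2}^k(R\eta)^{j-1}\lesssim\sum_{j=2}^k(\eta/\tau)^{j-1}\to0 .$$

Write $\ell=\ell_{w_1}$. The terms on the line sum to
$$\theta_s\big((L+\beta\cdot\xi)\ell\big),\qquad s^2=\tau^2|m_1|^2+\kappa^2\ell^2. \tag{9}$$
For $B\subset\{|\xi|\le K\}$ we may therefore replace $\tilde f/g_0$ by (9) in (7).

*Part 3.* By Lemma 5, $|w_1|\to\infty$. Take $B=\{|\xi|\le K,\ |\ell|\ge K\}$. By (F4), $P(\xi'\notin B)\le\delta(K)+o(1)$. On $B$ we have $s\ge\kappa K$, so (9) is within $\delta(K)$ of 1. Let $K\to\infty$.

*Part 4, upper bound.* By Lemma 5 we may take $w_1=(0,m)$ for large $\lambda$, so $\ell=m\cdot\xi$. Take $B=\{|\xi|\le K,\ |m\cdot\xi|\ge1/K\}$. On $B$, the value $s$ converges uniformly to $\kappa|m\cdot\xi|$, which is bounded away from zero. By the Riemann–Lebesgue lemma, $Lm\cdot\xi$ modulo 1 becomes uniform and independent of $\xi$ under $g_0$. The integral in (7) thus tends to the part of $\Delta_*$ that comes from $B$. Letting $K\to\infty$ gives $\limsup\Delta\le\Delta_*$.

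*Part 4, lower bound.* Since $\sigma\to0$, (F2) lets us estimate the pair $(\xi,\ Lm\cdot\xi\bmod1)$ from the draws with error $o_P(1)$. Under the continuum model, its second coordinate is asymptotically uniform and independent of the first. Under the urn,
$$(L+\zeta)\,m\cdot\xi=m\cdot X-N\,m\cdot\alpha\in\mathbb Z .$$
So the pair converges in law to $(\xi,\ -\zeta\,m\cdot\xi\bmod1)$, where $(\zeta,\xi)$ has density $g$. Given $\xi$, the second coordinate has a translate of $\theta_{\kappa|m\cdot\xi|}$ as its density.

The two limit laws are at distance $\Delta_*$. Total variation is lower semicontinuous under weak convergence, so $\liminf\Delta\ge\Delta_*$. Finally, $0<\Delta_*<1$ because each $\theta_s$ with $s>0$ is a positive, nonconstant density. ■

## 6 Inference

### 6.1 How much evidence is needed

For $r=1$, inequality (3) and (G1) give $D_{\rm count}\asymp D_{\rm detect}\asymp\lambda^3$ for every $\alpha$. In the original urn, $\alpha=1/2$, $m=2$ and $\kappa=1$, and $m\cdot\xi$ is standard normal under $g_0$. So $\Delta\to0$ below $\lambda^2$ draws, and $\Delta\to1$ above $\lambda^3$. In between it tends to a constant, roughly 0.11, that does not depend on the noise table.

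With more colors the two thresholds can separate. When they do, they move in opposite directions.

**Theorem 8.** Let $r\ge2$ and $D_0=\lambda^{2+1/r}$. For every $\alpha$,
$$\Big(\frac{D_{\rm count}}{D_0}\Big)^{1/(r-1)}\lesssim\frac{D_0}{D_{\rm detect}}\lesssim\Big(\frac{D_{\rm count}}{D_0}\Big)^{r-1}.$$
In particular, $D_{\rm detect}\,D_{\rm count}\asymp\lambda^5$ when $r=2$.

**Proof** Put $\mu_i'=\mu_iL^{1/r}$ and $a=\max(1,1/\mu_1')$, so that $D_{\rm count}/D_0=a^2$. Substituting $i=k-j$ in Definition 4 and using (G1) gives
$$\sqrt{D_0/D_{\rm detect}}=\eta L^{1/r}\asymp\max_{0\le i\le r-1}(\mu_1'\cdots\mu_i')^{-1/(r-i)} .$$
The terms $i=0,1$ show that the maximum is at least $a^{1/(r-1)}$. Every term is at most $a^{i/(r-i)}\le a^{r-1}$. ■

**Theorem 9.** For almost every $\alpha$, we have $h=0$ and $D_{\rm detect}\asymp D_{\rm count}\asymp\lambda^{2+1/r}$. If $\alpha$ has algebraic coordinates, then
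$$D_{\rm count}=\lambda^{2+1/\min(\rho,r)+o(1)},\qquad D_{\rm detect}=\begin{cases}\lambda^{2+1/r+o(1)}&\text{if }\rho\ge r,\\ \lambda^{2+o(1)}&\text{if }\rho<r.\end{cases}$$
When $\rho=1$ or $\rho=r+1$, both formulas hold up to constant factors with no $o(1)$. When $\rho<r$, so does the second.

**Proof** By Lemma 5 and (G1), $\mu_i\asymp1$ for $i>\rho$, and $\mu_1\cdots\mu_\rho\asymp1/L$. If $\rho=1$, this determines all the minima up to constants.

Let $\rho\ge2$. Schmidt [1970] proved the following. If $1,\beta_1,\dots,\beta_s$ are real algebraic numbers, linearly independent over $\mathbb Q$, then for each $\gamma>0$,
$$\max_i\operatorname{dist}(q\beta_i,\mathbb Z)\gtrsim_\gamma q^{-1/s-\gamma}\qquad(q\ge1).$$
Apply this to $s=\rho-1$ suitable coordinates of $\alpha$. For almost every $\alpha$ we have $\rho=r+1$, and the same inequality holds with $s=r$ by the Borel–Cantelli lemma.

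A lattice vector with $q\neq0$ therefore has length $\gtrsim\max(|q|/L,\ |q|^{-1/(\rho-1)-\gamma})$. A nonzero one with $q=0$ has length at least 1. Hence $\mu_1\ge L^{-1/\rho-o(1)}$. The product formula now forces $\mu_i=L^{-1/\rho+o(1)}$ for all $i\le\rho$.

Substitute these values in Definition 4. If $\rho=k$, then eventually $\varepsilon=L^{-1/r}$. The $j$th term of $\eta$ is $L^{-j/(k(j-1))+o(1)}$, so the term $j=k$ dominates, and it is $\asymp L^{-1/r}$. If $\rho=r$, every term of $\eta$ is $L^{-1/r+o(1)}$. If $\rho<r$, then $\eta\asymp1$. ■

The table applies these results to Example 1 with four colors.

| Color probabilities proportional to | $D_{\rm detect}$ | $D_{\rm count}$ |
|---|---|---|
| $1,1,1,1$ | $\lambda^2$ | $\lambda^3$ |
| $1,1,1,\sqrt2$ | $\lambda^2$ | $\lambda^{5/2+o(1)}$ |
| $1,1,\sqrt2,\sqrt3$ | $\lambda^{7/3+o(1)}$, with a plateau from $\lambda^2$ | $\lambda^{7/3+o(1)}$ |
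| $1,\sqrt2,\sqrt3,\sqrt5$ | $\lambda^{7/3}$ | $\lambda^{7/3}$ |

If all the parameters in Proposition 3 that determine the mean counts and the table are rational, then $\alpha$ is rational. Counting then takes order $\lambda^3$ draws, however many colors there are.

### 6.2 Markov chains with local moves

Milch et al. propose Markov chains over possible worlds as the route to practical inference. The geometry above limits which moves can work.

**Proposition 10.** In Example 1, consider a Markov chain whose state determines $n$ and which leaves the posterior invariant. Suppose each step either preserves $n$ or adds an element of a fixed finite set $V$, where $x\ne q\alpha$ for all $(q,x)\in V$. Start the chain from the posterior. Averaged over the data, the probability that a given step changes $n$ is $O(e^{-cd/\lambda^2}+e^{-c\lambda})$ for some $c>0$.

**Proof** By stationarity, the probability of a step from $z$ to $z+v$ is at most the smaller of their two posterior masses. Average over the data and apply (F3). For proportions near $\alpha$, the result is at most
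$$\big(P(n=z)+P(n=z+v)\big)\exp\big(-cd\,|u(z+v)-u(z)|^2\big).$$
Fix a small $\gamma>0$. Outside an event of probability $O(e^{-c\lambda})$, we have $|N-\lambda|\le\lambda/2$ and $|p-\alpha|\le\gamma$. For such worlds, (2) gives $|u(z+v)-u(z)|\gtrsim1/\lambda$ for every $v\in V$. Sum over $z$ and $v$. ■

Adding, deleting or recoloring one ball always satisfies the hypothesis. So does any fixed finite set of nonzero moves, if some coordinate of $\alpha$ is irrational.

Now let $\lambda^{2+\gamma}\le d\ll D_{\rm count}$, with $0<\gamma<1$. With probability tending to one, such a chain reports a single value of $N$ for $\exp(c'\lambda^\gamma)$ steps. Yet by Theorem 6, the largest atom of the true posterior tends to zero in probability.

## 7 Related Work

The idea that data can reveal a parameter to be rational goes back at least to Cover [1973]. He showed how to decide whether a mean is rational with only finitely many mistakes, outside a null set of irrational means. Hammersley [1950] studied estimation of parameters restricted to a discrete set. Recovering a sample size from rounded percentages is a familiar exercise, surveyed by Cox [2023]. These works do not give sample-size thresholds for a growing random denominator, and we know of no earlier such result for this model.

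Other work on unknown population sizes uses different information. Consistency results for the number of mixture components rely on the components being distinct [Miller and Harrison, 2018], whereas here most balls are identical to many others. In the distinct elements problem [Wu and Yang, 2018], the number of balls is known and the number of colors is sought. In the binomial problem of Schneider et al. [2018], each observation is a count over the whole population.

Several of our tools are borrowed. Encoding the approximation properties of $\alpha$ in a family of lattices follows Dani [1985]. The scale $L^{-1/r}$ at which a random ray meets a lattice point is familiar from the periodic Lorentz gas [Marklof and Strömbergsson, 2010]. Bounding a smoothed lattice distribution by a sum over the dual lattice is the method of Micciancio and Regev [2007]. Theorem 8 is a transference inequality in the tradition of Khintchine and Mahler. The contribution here is the matching upper and lower bounds for both statistical questions, for every $\alpha$.

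## 8 Conclusions and Future Work

In a large urn, objects that cannot be told apart can still be detected and counted, because their proportions share a denominator. The cost of each task depends on the arithmetic of the color probabilities. Typical probabilities make the objects hardest to detect and easiest to count.

The results are asymptotic, and they assume that the noise table is known exactly. They do not cover priors whose spread is comparable to their mean, such as the uniform prior in the experiments of Milch et al., or a number of colors that grows with $\lambda$. Noninvertible tables with irrational entries also remain open. On the algorithmic side, Proposition 10 suggests building Metropolis–Hastings proposals from a reduced basis of the lattice of confusable worlds. Whether such chains mix rapidly is a natural next question.
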